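\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{A Pointwise Lyapunov Argument for Optimal\\ High-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Jordan introduced a closed-loop control system for convex minimization. They proved that the system and its discretizations reduce the objective gap at the rate $O(t^{-(3p+1)/2})$ and the smallest squared gradient norm at the rate $O(t^{-3p})$. We give a short, self-contained proof of these results. Earlier arguments add up the dissipation over the whole run and deduce that a certain weight grows quickly. We omit that step. At each instant, a single number $\delta$ is a rate of decay for the normalized Lyapunov function, and the feedback law bounds the same function by a multiple of $\delta^{(3p+1)/2}$. The rate then follows by one integration in continuous time and by a two-case induction in discrete time. We also reduce existence and uniqueness to the Cauchy--Lipschitz theorem, and show that the regularity hypothesis for global existence cannot be dropped.
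\end{abstract}

\section{Introduction}
Differential equations often explain why an accelerated algorithm works. For first-order methods, the relevant models have vanishing damping \citep{SBC} and Hessian-driven damping \citep{APR,SDJS}. For methods that use $p$ derivatives, the optimal rate is $k^{-(3p+1)/2}$ \citep{ASS}. This iteration bound is attained by the large-step framework of \citet{MS} and its extensions \citep{Gas,JWZ,Bub}. \citet{LJ} found a continuous-time model for that framework:
\begin{equation}\label{sys}
\begin{gathered}
\ddot x+\Big(\frac{2\dot a}{a}-\frac{\ddot a}{\dot a}\Big)\dot x+\frac{\dot a^2}{a}\nabla^2\Phi(x)\dot x+\frac{\dot a(\dot a+\ddot a)}{a}\nabla\Phi(x)=0,\\
a(t)=\frac14\Big(c+\int_0^t\sqrt{\lambda(s)}\,ds\Big)^2,\qquad \lambda^p\|\nabla\Phi(x)\|^{p-1}=\theta.
\end{gathered}
\end{equation}
Here $p\ge1$ is an integer and $c,\theta>0$. The data $x(0)$ and $\dot x(0)$ are given, with $\nabla\Phi(x(0))\ne0$. As in their paper, $\Phi:\br^d\to\br$ is convex, is of class $C^2$, and has a minimizer $x^\star$.

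Their analysis has two parts. A Lyapunov function $\E$ shows that the objective gap is at most $\E(0)/a(t)$. A separate and longer argument shows that $a(t)$ grows at least like $t^{(3p+1)/2}$. We show that the second part can be avoided by studying the quotient $G=\E/a$. With $q=(3p+1)/2$, at every instant there is a number $\delta$ such that
\begin{equation}\label{idea}
\dot G\le-\delta G\qquad\text{and}\qquad G\le C\delta^q .
\end{equation}
If $\delta$ is large, then $G$ is falling quickly. If $\delta$ is small, then $G$ is already small. Together the two inequalities give $G=O(t^{-q})$.

\paragraph{Our contribution.} We reprove the following results of \citet{LJ}, cited by their numbers in the arXiv version.
\begin{enumerate}
\item The rates $O(t^{-(3p+1)/2})$ and $O(t^{-3p})$ for Eq.~\eqref{sys} (their Theorem~3.7) follow from Eq.~\eqref{idea}. The proof covers all $p\ge1$ at once. It uses no growth lemma for $a$, and no H\"older, Jensen or Bihari--LaSalle inequality.
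\item The same argument gives the rates for both algorithmic frameworks (their Theorems~4.3 and~4.6), and hence for the tensor algorithms built on them.
\item Local and global existence and uniqueness (their Theorems~2.6 and~3.1) follow from the Cauchy--Lipschitz theorem once $a$ is treated as a state variable. An example shows that their regularity hypothesis can fail, which answers a question they raise.
\end{enumerate}

\paragraph{Further related work.} The usual proof that the weight grows sums the dissipation, applies a reverse H\"older inequality, and then solves a nonlinear inequality involving all earlier weights. See \citet[Lemmas~3.3 and~3.4]{Bub} and the summary in \citet[Section~2]{C22}. \citet{LJ} carry out the last step with a Bihari--LaSalle argument, as do \citet[Lemma~1]{ABN}.

The shortest arguments we know are more recent, and concern related discrete methods with weights $A_k$. \citet[Eqs.~(5.33)--(5.34)]{Han} sums the dissipation, bounds the increments of $A_k^{1/(p+1)}$ by concavity, and applies Jensen's inequality to a negative power of the summands. \citet[Lemma~2.2]{Dorn} tunes a damped method to a fixed horizon, counts the steps that consume a fixed amount of energy, and telescopes $A_k^{1/(p+1)}$ over the other steps. Dorn's proof is the closest to ours in spirit, since it also plays the loss of energy against the growth of the weight. Both proofs still estimate the weight by aggregating over the run. In the quotient $G$ the two kinds of progress are measured on one scale, so each step can be treated by itself.

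Several ingredients are not ours. The function $\E$, its dissipation inequality and the variable $v$ below are taken from \citet{LJ}. The discrete dissipation inequality is due to \citet{MS}, and we prove it by the familiar direct computation, as in \citet[Appendix~B]{C20}. The normalization $\E/a$ is that of Nesterov's estimate sequences \citep{Nes}, and \citet{LC} use it as a Lyapunov function for first-order methods. Turning a one-step decrease into a polynomial rate is classical \citep{Pol}. What we add is the pointwise bound $G\le C\delta^q$ and its use in place of the growth lemma.

\paragraph{Organization.} Section~\ref{s2} treats local solutions. Section~\ref{s3} proves global existence and the continuous-time rates. Section~\ref{s4} proves the discrete-time rates, and Section~\ref{s5} concludes.

\paragraph{Notation.} The norm is Euclidean, $\Phi^\star=\Phi(x^\star)$, and $0^0=1$. Throughout,
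\[
q=\frac{3p+1}{2},\qquad\text{so that}\qquad q+1=\frac{3(p+1)}2 .
\]
We write $w\in\partial_\epsilon\Phi(x)$ if $\Phi(y)\ge\Phi(x)+\langle w,y-x\rangle-\epsilon$ for all $y$. The constants in $O(\cdot)$ depend only on $p$, $\theta$, the initial energy $\E_0$ and, in discrete time, the tolerance $\sigma$.

\section{The Closed-Loop System}\label{s2}

\subsection{An autonomous first-order system}
Let $\Omega=\{x:\nabla\Phi(x)\neq0\}$ if $p\ge2$, and let $\Omega=\br^d$ if $p=1$. The algebraic equation in Eq.~\eqref{sys} says that $x\in\Omega$ and
\[
\lambda=\Lambda(x):=\theta^{1/p}\|\nabla\Phi(x)\|^{-(p-1)/p}.
\]
The function $\Lambda$ is positive and $C^1$ on the open set $\Omega$. The formula for $a$ says that $\dot a=\sqrt{\lambda a}$ and $a(0)=c^2/4$. Put $g=\nabla\Phi(x)$ and $v=x+(a/\dot a)\dot x+\dot a g$. Differentiating gives
\[
\dot v+\dot ag=\frac a{\dot a}\ddot x+\Big(2-\frac{a\ddot a}{\dot a^2}\Big)\dot x+\dot a\nabla^2\Phi(x)\dot x+(\dot a+\ddot a)g,
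\]
which is $a/\dot a$ times the left side of the differential equation in Eq.~\eqref{sys}. Hence Eq.~\eqref{sys} is equivalent to
\begin{equation}\label{fo}
\dot a=\sqrt{\lambda a},\qquad \dot v=-\dot a g,\qquad \dot x=\frac{\dot a}{a}(v-x)-\lambda g,\qquad\text{where }\lambda=\Lambda(x).
\end{equation}
Prescribing $\dot x(0)$ is the same as prescribing $v(0)$.

\subsection{Local existence and uniqueness}
We use the Cauchy--Lipschitz theorem in the following form \citep[Chapter~II]{Har}. A $C^1$ vector field on an open set $U\subseteq\br^n$ has a unique maximal forward solution from each point of $U$. This solution is $C^2$ on an interval $[0,T)$ with $T>0$. If $T<\infty$, it is not contained in any compact subset of $U$.

\begin{theorem}\label{local}
The system in Eq.~\eqref{sys} has a unique maximal solution, defined on an interval $[0,T)$ with $0<T\le\infty$.
\end{theorem}
\begin{proof}
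After substituting for $\lambda$ and $\dot a$, the right sides in Eq.~\eqref{fo} are $C^1$ functions of $(x,v,a)$ on $U=\Omega\times\br^d\times(0,\infty)$.
\end{proof}

\section{The Normalized Lyapunov Function}\label{s3}
Along the maximal solution, define
\[
\E=a\big(\Phi(x)-\Phi^\star\big)+\tfrac12\|v-x^\star\|^2,\qquad G=\frac{\E}{a},\qquad D=\lambda\|g\|^2 .
\]
Then $\Phi(x)-\Phi^\star\le G$. Also $\E_0:=\E(0)>0$, because $x(0)$ is not a minimizer.

\subsection{Global existence and uniqueness}
\begin{theorem}\label{global}
If $\lambda$ is bounded on every bounded subinterval of $[0,T)$, then $T=\infty$. In particular, this holds if $\lambda$ is absolutely continuous on every such interval.
\end{theorem}

The next lemma is used both here and for the rates.

\begin{lemma}\label{energy}
On $[0,T)$ we have $\dot\E\le-aD$. In particular, $\E\le\E_0$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{fo} and convexity,
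\begin{align*}
\dot\E&=\dot a\big(\Phi(x)-\Phi^\star\big)+\langle g,\dot a(v-x)-a\lambda g\rangle-\dot a\langle g,v-x^\star\rangle\\
&=\dot a\big(\Phi(x)-\Phi^\star-\langle g,x-x^\star\rangle\big)-aD\le-aD.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{global}]
Suppose that $T<\infty$, so that $\lambda\le L$ on $[0,T)$ for some $L$. Then $a$ is bounded and $a\ge c^2/4$. By Lemma~\ref{energy}, $v$ is bounded and $\int_0^TaD\le\E_0$. Since
\[
\frac{d}{dt}(ax)=\dot av-a\lambda g\qquad\text{and}\qquad a\lambda\|g\|\le a\lambda+aD,
\]
the derivative of $ax$ is integrable on $[0,T)$, and so $x$ is bounded. Finally, $\|g\|^{p-1}\ge\theta L^{-p}$. Thus $(x,v,a)$ stays in a compact subset of $U$, a contradiction.
\end{proof}

\subsection{Convergence rates}
\begin{theorem}\label{rate}
Let $C=\E_0^{(p+1)/2}/\theta$. For all $0<t<T$, and so for all $t>0$ when the solution is global,
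\[
\Phi(x(t))-\Phi^\star\le C\Big(\frac qt\Big)^q=O\big(t^{-\frac{3p+1}2}\big),\qquad \inf_{0\le s\le t}\|\nabla\Phi(x(s))\|^2=O(t^{-3p}).
\]
\end{theorem}

The quotient $G$ decreases for two reasons: its denominator grows and its numerator shrinks. We measure these effects by
\[
\alpha=\frac{\dot a}{a},\qquad \beta=\frac{aD}{\E_0},\qquad \delta=\max\{\alpha,\beta\}.
\]

\begin{lemma}\label{key}
On $[0,T)$ we have $\dot G\le-\delta G$ and $G\le C\delta^q$.
\end{lemma}
\begin{proof}
Lemma~\ref{energy} gives $G\le\E_0/a$, hence $D\ge\beta G$, and
\begin{equation}\label{decay}
\dot G=\frac{\dot\E}{a}-\alpha G\le-D-\alpha G\le-(\alpha+\beta)G\le-\delta G .
\end{equation}
Next, square the algebraic equation and substitute $\lambda=\alpha^2a$ and $D=\beta\E_0/a$:
\begin{equation}\label{subst}
\theta^2=\lambda^{p+1}D^{p-1}=(\alpha^2a)^{p+1}\Big(\frac{\beta\E_0}{a}\Big)^{p-1}\le a^2\,\E_0^{p-1}\,\delta^{3p+1}.
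\end{equation}
Taking square roots gives $\E_0/a\le C\delta^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
We first show that $G(t)\le C(q/t)^q$. We may assume that $G(t)>0$. Then $G>0$ on $[0,t]$, because $G$ is nonincreasing, and Lemma~\ref{key} gives
\[
\frac{d}{ds}G^{-1/q}\ge\frac{\delta\,G^{-1/q}}{q}\ge\frac{C^{-1/q}}{q}.
\]
Integrating over $[0,t]$ proves the bound.

By Eq.~\eqref{decay} and the mean value theorem, some $s\in(t/2,t)$ satisfies
\[
D(s)\le-\dot G(s)\le\frac{2G(t/2)}{t}=O\big(t^{-3(p+1)/2}\big).
\]
The algebraic equation gives $\theta\|g\|^{p+1}=D^p$. Therefore $\|g(s)\|^2=O(t^{-3p})$.
\end{proof}

\subsection{Discussion}
\paragraph{The exponent.} Eq.~\eqref{subst} displays the origin of $3p+1=2(p+1)+(p-1)$. The squared feedback law contains $p+1$ factors of $\lambda$, each quadratic in $\alpha$, and $p-1$ factors of $D$, each linear in $\beta$.

\paragraph{The regularity hypothesis.} \citet[Section~3.3]{LJ} ask whether the hypothesis on $\lambda$ can be derived from the dynamics. For $p=1$ it is automatic. For each $p\ge2$ it can fail. Take $d=1$, $\Phi(x)=x^2/2$, $x(0)=1$ and $v(0)=0$. On $[0,T)$ we have $x>0$, since $0\notin\Omega$. Eq.~\eqref{fo} then gives $v\le0$ and
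\[
\dot x\le-\lambda x=-\theta^{1/p}x^{1/p},\qquad\text{that is,}\qquad \frac d{dt}x^{(p-1)/p}\le-\frac{p-1}{p}\,\theta^{1/p}.
\]
Hence $T\le p\,\theta^{-1/p}/(p-1)$. There is no global solution, and $\lambda$ is unbounded by Theorem~\ref{global}.

\section{Time Discretization and Optimal Acceleration}\label{s4}

\subsection{The two algorithmic frameworks}
Fix $x_0,v_0\in\br^d$, $A_0\ge0$, $\sigma\in(0,1)$ and $\theta>0$. Step $k\ge1$ chooses $\lambda_k>0$, $x_k,w_k\in\br^d$ and $\epsilon_k\ge0$ such that
\begin{gather}
w_k\in\partial_{\epsilon_k}\Phi(x_k),\qquad \|\lambda_kw_k+h_k\|^2+2\lambda_k\epsilon_k\le\sigma^2\|h_k\|^2,\label{err}\\
\lambda_k\|h_k\|^{p-1}\ge\theta.\label{large}
\end{gather}
Here $a_k>0$, $A_k$ and $h_k$ are determined by
\[
A_k=A_{k-1}+a_k,\qquad a_k^2=\lambda_kA_k,\qquad \tilde v_{k-1}=\frac{A_{k-1}x_{k-1}+a_kv_{k-1}}{A_k},\qquad h_k=x_k-\tilde v_{k-1}.
\]
The step ends with $v_k=v_{k-1}-a_kw_k$. If the method is stopped at a minimizer, the statements below apply to the steps performed.

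Framework~I of \citet{LJ} is the case $A_0=0$. Their Framework~II is the case $A_0=1$. Indeed, in the variables $\gamma_k=1/A_k$ and $\alpha_k=a_k/A_k$, the updates take their form:
\[
\gamma_k=(1-\alpha_k)\gamma_{k-1},\quad \alpha_k^2=\lambda_k\gamma_k,\quad \tilde v_{k-1}=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1},\quad v_k=v_{k-1}-\frac{\alpha_k}{\gamma_k}w_k .
\]

\subsection{Iteration complexity}
Put $\kappa=(1-\sigma^2)/2$, and define
\[
\E_k=A_k\big(\Phi(x_k)-\Phi^\star\big)+\tfrac12\|v_k-x^\star\|^2\quad(k\ge0),\qquad G_k=\frac{\E_k}{A_k},\quad D_k=\frac{\kappa\|h_k\|^2}{\lambda_k}\quad(k\ge1).
\]

\begin{theorem}\label{drate}
Let $A_0\ge0$ and $C_\sigma=\E_0^{(p+1)/2}/(\theta\kappa^{(p-1)/2})$. For every $k\ge1$,
\[
\Phi(x_k)-\Phi^\star\le C_\sigma\Big(\frac qk\Big)^q=O\big(k^{-\frac{3p+1}2}\big).
\]
Moreover, there is an index $1\le i\le k$ for which both $\|w_i\|^2=O(k^{-3p})$ and $\epsilon_i=O(k^{-(3p+3)/2})$.
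\end{theorem}

The proof uses the discrete versions of Lemmas~\ref{energy} and~\ref{key}.

\begin{lemma}\label{denergy}
For every $k\ge1$ we have $\E_k\le\E_{k-1}-A_kD_k$.
\end{lemma}
\begin{proof}
Apply the $\epsilon_k$-subgradient inequality at $x_{k-1}$ and at $x^\star$, with weights $A_{k-1}$ and $a_k$. Since $A_kx_k-A_{k-1}x_{k-1}=A_kh_k+a_kv_{k-1}$, we obtain
\[
A_k\big(\Phi(x_k)-\Phi^\star\big)-A_{k-1}\big(\Phi(x_{k-1})-\Phi^\star\big)\le\langle w_k,A_kh_k+a_k(v_{k-1}-x^\star)\rangle+A_k\epsilon_k .
\]
The update of $v_k$ gives
\[
\tfrac12\|v_k-x^\star\|^2-\tfrac12\|v_{k-1}-x^\star\|^2=-a_k\langle w_k,v_{k-1}-x^\star\rangle+\tfrac12\lambda_kA_k\|w_k\|^2 .
\]
Add the two displays, complete the square and use Eq.~\eqref{err}:
\[
\E_k-\E_{k-1}\le\frac{A_k}{2\lambda_k}\big(\|\lambda_kw_k+h_k\|^2+2\lambda_k\epsilon_k-\|h_k\|^2\big)\le-A_kD_k.\qedhere
\]
\end{proof}

If $\E_0=0$, then this lemma and Eq.~\eqref{err} force all $\E_k$, $h_k$, $w_k$ and $\epsilon_k$ to vanish, and Theorem~\ref{drate} holds. So assume that $\E_0>0$, and set
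\[
\alpha_k=\frac{a_k}{A_k},\qquad \beta_k=\frac{A_kD_k}{\E_0},\qquad \delta_k=\max\{\alpha_k,\beta_k\}\le1 .
\]

\begin{lemma}\label{dkey}
We have $G_k\le(1-\delta_k)G_{k-1}$ for $k\ge2$, and $G_k\le\E_0/A_k\le C_\sigma\delta_k^q$ for $k\ge1$.
\end{lemma}
\begin{proof}
Lemma~\ref{denergy} gives $\E_{k-1}\le\E_0$ and hence $\E_k\le(1-\beta_k)\E_{k-1}$. Also $A_{k-1}=(1-\alpha_k)A_k$. Thus, for $k\ge2$,
\[
G_k\le(1-\alpha_k)(1-\beta_k)G_{k-1}\le(1-\delta_k)G_{k-1}.
\]
The second claim follows by squaring Eq.~\eqref{large} and substituting as before:
\begin{equation}\label{dsubst}
\kappa^{p-1}\theta^2\le\lambda_k^{p+1}D_k^{p-1}=(\alpha_k^2A_k)^{p+1}\Big(\frac{\beta_k\E_0}{A_k}\Big)^{p-1}\le A_k^2\,\E_0^{p-1}\,\delta_k^{3p+1}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{drate}]
We show by induction that $G_k\le C_\sigma(q/k)^q$. If $\delta_k\le q/k$, which is always the case for $k=1$, this follows from the second claim of Lemma~\ref{dkey}. Otherwise, the first claim and Bernoulli's inequality give
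\[
G_k\le\Big(1-\frac qk\Big)G_{k-1}\le\Big(1-\frac1k\Big)^qC_\sigma\Big(\frac q{k-1}\Big)^q=C_\sigma\Big(\frac qk\Big)^q .
\]
This proves the bound on the objective gap.

Let $k\ge2$ and $m=\lfloor k/2\rfloor$. Lemma~\ref{denergy} gives $D_i\le G_{i-1}-G_i$ for $i\ge2$. Hence some $i$ with $m<i\le2m$ satisfies
\[
D_i\le G_m/m=O\big(k^{-3(p+1)/2}\big).
\]
For $k=1$, take $i=1$ and use $D_1\le\E_0/A_1\le C_\sigma$. Now Eq.~\eqref{err} gives $\epsilon_i\le\sigma^2D_i/(2\kappa)$, which is the required bound on $\epsilon_i$. It also gives $\lambda_i\|w_i\|\le2\|h_i\|$. By Eq.~\eqref{large},
\[
\theta\|w_i\|^{p+1}\le\lambda_i\|h_i\|^{p-1}\Big(\frac{2\|h_i\|}{\lambda_i}\Big)^{p+1}=2^{p+1}\Big(\frac{D_i}{\kappa}\Big)^p,
\]
and so $\|w_i\|^2=O(k^{-3p})$.
\end{proof}

\begin{remark}
The theorems of \citet{LJ} are stated with $O(\cdot)$. Their proofs give the same dependence of the gap on $\E_0$, $\theta$ and $\sigma$ as ours, with the factor $(p+1)^q$ in place of $q^q$. To recover this factor too, replace the maximum $\delta$ by $\bar\delta=\alpha^\omega\beta^{1-\omega}$, where $\omega=(p+1)/q\in(\frac12,1]$. Eqs.~\eqref{subst} and~\eqref{dsubst} remain true. In continuous time, $\alpha+\beta\ge\bar\delta/\omega$ by the AM--GM inequality, and the same integration applies. In discrete time, Bernoulli's inequality and two uses of AM--GM give
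\[
(1-\alpha)(1-\beta)\le\Big(1-\frac{\alpha}{p+1}\Big)^{\omega q}\Big(1-\frac{\beta}{p+1}\Big)^{(1-\omega)q}\le\Big(1-\frac{\bar\delta}{p+1}\Big)^q,
\]
and the same induction applies with the threshold $(p+1)/k$.
\end{remark}

\subsection{Tensor algorithms and small gradients}
Suppose now that the $p$-th derivative of $\Phi$ is $\ell$-Lipschitz in operator norm. Let $P_k$ be the Taylor polynomial of $\Phi$ of order $p$ at $\tilde v_{k-1}$, and put
\[
\Psi_{k,M}(u)=P_k(u)+\frac{M\ell}{(p+1)!}\|u-\tilde v_{k-1}\|^{p+1},\qquad \rho_k=\frac{\ell\lambda_k\|h_k\|^{p-1}}{p!}.
\]
The two tensor algorithms in \citet{LJ} have $A_0=0$ and $A_0=1$, respectively. They take $w_k=\nabla\Phi(x_k)$ and $\epsilon_k=0$, and choose $(\lambda_k,x_k)$ by one of two rules.
\begin{enumerate}
\item[(i)] \emph{Inexact step} \citep{JWZ}: $\|\lambda_k\nabla\Psi_{k,1}(x_k)+h_k\|\le\hat\sigma\|h_k\|$ and $\sigma_l/2\le\rho_k\le\sigma_u/2$, for positive constants $\hat\sigma,\sigma_l,\sigma_u$ with $\hat\sigma+\sigma_u<1$.
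\item[(ii)] \emph{Exact step} \citep{Bub}: $x_k$ minimizes $\Psi_{k,p+1}$ and $1/(2p)\le\rho_k\le1/(p+1)$.
\end{enumerate}
Lin and Jordan display the model with $M=1$ for both rules. However, they justify the exact step by \citet[Lemma~3.1]{Bub}, which concerns $M=p+1$. We follow that lemma, and make no claim about rule~(ii) with $M=1$. The next computation comes from the two cited papers and is included for completeness.

\begin{proposition}\label{tensor}
Eqs.~\eqref{err} and~\eqref{large} hold under rule~(i) with $\sigma=\hat\sigma+\sigma_u$ and $\theta=\sigma_l\,p!/(2\ell)$. They hold under rule~(ii) with $\sigma=1/2$ and $\theta=(p-1)!/(2\ell)$.
\end{proposition}
\begin{proof}
The lower bound on $\rho_k$ is Eq.~\eqref{large}. Taylor's theorem gives $\|w_k-\nabla P_k(x_k)\|\le\ell\|h_k\|^p/p!$, so
\[
\lambda_kw_k+h_k=\lambda_k\nabla\Psi_{k,M}(x_k)+(1-M\rho_k)h_k+e_k,\qquad \|e_k\|\le\rho_k\|h_k\|.
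\]
Under rule~(i), the right side has norm at most $(\hat\sigma+2\rho_k)\|h_k\|\le\sigma\|h_k\|$. Under rule~(ii), its first term vanishes and its norm is at most $(1-p\rho_k)\|h_k\|\le\|h_k\|/2$.
\end{proof}

Theorem~\ref{drate} and Proposition~\ref{tensor} together give the following result.

\begin{theorem}
For both tensor algorithms, with either rule, and for every $k\ge1$,
\[
\Phi(x_k)-\Phi^\star=O\big(k^{-\frac{3p+1}2}\big),\qquad \min_{1\le i\le k}\|\nabla\Phi(x_i)\|^2=O(k^{-3p}).
\]
\end{theorem}

\section{Conclusions}\label{s5}
The optimal high-order rate follows from a statement about a single instant or a single iteration. The feedback law bounds the normalized Lyapunov function by a power of its own rate of decay, and this replaces the growth lemma for the weights. The gradient rate then follows as it does for gradient descent, by finding a small decrement in the second half of the run. It would be interesting to know whether the adaptive method of \citet{C22}, in which the step size is only guessed, admits a similar one-step analysis.

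\end{document}
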